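# Private Over-the-Air Federated Learning under Arbitrary CSI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (OTA-FL) hides each device's gradient under the noise of all devices. This works only if their signals arrive with equal strength, and the channel state information (CSI) used to equalize them comes from the untrusted server. Tao et al. obtained the accuracy of centralized differential privacy against a server that rescales all CSI by one common factor. We remove this restriction. Our server is computationally unbounded and may give every device different, arbitrary CSI and messages. The devices share no keys and cannot hear one another. We design a procedure, GATE, that uses superposition itself to certify that the received gains are balanced. Training then attains the same privacy-utility trade-off, with noise variance larger by a factor arbitrarily close to one and a setup cost independent of the model dimension. Under the same attack, the earlier scheme loses a factor of up to the order of the number of devices. Lower bounds account for both factors in the setup cost.

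**Index Terms**—Federated learning, over-the-air computing, differential privacy, CSI attack, malicious server

## 1 Introduction

In OTA-FL, $m$ edge devices transmit at once and the wireless channel adds their updates. The server receives only the sum, so the noise injected by one device also protects the others [2]. A $d$-dimensional model can therefore be trained under $(\varepsilon,\delta)$-differential privacy (DP) at the accuracy scale of a trusted curator,
$$\nu\asymp\frac{\sqrt{d\log(1/\delta)}}{m\varepsilon}.$$
Devices that protect themselves individually pay a further factor $\sqrt m$.

### 1.1 Challenges and Prior Art

The privacy analyses in [2]–[4], and their multi-antenna extensions [5], [6], use the true CSI. In practice the server supplies this information, through pilots or digital feedback, and it can lie.

Hasırcıoğlu and Gündüz [7] treated a server that scales everyone's CSI by the same factor. The closest work to ours is the algorithm PROBE of Tao et al. [1], which resists this attack under power and band limits. It achieves excess risk $\tilde O(\nu^2)$ under the Polyak-Łojasiewicz (PL) condition and squared gradient norm $\tilde O(\nu)$ for smooth non-convex objectives.

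A common factor leaves the relative strengths of the devices unchanged. A server that lies to one device can instead lift that device above the noise of the others. If the effective SNRs range over $[a,b]$, this divides the protecting noise variance by at least $M/2$, where $M=\min\{m,b/a\}$ (Remark 1).

The remedies known to us need extra infrastructure. Correlated perturbations [8] need randomness shared among devices. Secure aggregation against an active server [9] needs a public-key infrastructure and computational assumptions. Without these, a device must learn from the server alone that the server hears it poorly, although a server can always pretend to know less than it does. This raises the following question:

*Can OTA-FL keep centralized accuracy when the server controls everything that each device receives?*

### 1.2 Main Contributions

We show that it can.

- We design GATE (Gain Attestation by Token Exchange). Except with probability $\delta/2$, no device accepts unless all received powers agree within a factor $e^\gamma$, for any chosen $\gamma\in(0,1]$.
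- We prove DP against every server (Theorem 3). When the server is honest, the same protocol attains the utility bounds of [1, Theorems 4 and 6] without their additional logarithms (Theorems 4 and 5). For smooth local losses it attains the centralized exponent of [10], [11] (Theorem 6).
- For fixed $\gamma$, GATE takes $\tilde O(\lceil m/p\rceil\lceil b\sigma_0^2/a^2\rceil)$ rounds, where $p$ is the band and $\sigma_0^2$ the channel noise. The first factor is necessary for certification up to logarithms. The second is necessary, up to a polynomial in $m/\delta$, for any protocol that gains privacy from superposition (Theorems 7 and 8).

| Scheme | Server's attack | PL excess risk | Squared gradient norm |
|---|---|---|---|
| PROBE [1] | common CSI scaling | $\tilde O(\nu^2)$ | $\tilde O(\nu)$ |
| PROBE, with the extra noise forced by Remark 1 | false CSI for one device | $\tilde O(M\nu^2)$ | $\tilde O(\sqrt M\nu)$ |
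| This work | arbitrary | $O(\nu^2)$ | $O(\nu)$ |

GATE builds on two older ideas. He and Yener [12] let a receiver jam an untrusted relay in order to detect tampering, with known channel gains. Authenticating a bit by releasing a one-time secret goes back to Lamport [13]. Our contribution is to make such authentication work with unknown gains and to use it to certify the gains themselves. The optimization arguments are standard and are included for completeness.

### 1.3 Organization

Section 2 gives the model and Section 3 the algorithms. Section 4 contains the results and proofs. Section 5 concludes.

## 2 Preliminaries

### 2.1 Federated Learning at the Edge

There are $m\ge2$ devices. Device $i$ holds a dataset $D_i$, which determines a differentiable local risk $\mathcal L_i$. As in [1], every possible dataset satisfies
$$\|\nabla\mathcal L_i(w)\|_\infty\le L/\sqrt d\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$
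The objective is $F=\frac1m\sum_i\mathcal L_i+\psi$, where $\psi$ is a public regularizer, possibly zero. We allow $\psi$ because a nonconstant function with bounded gradient cannot satisfy the PL condition on all of $\mathbb R^d$. We assume that $\nabla F$ is $\beta$-Lipschitz and that $F(w_0)-\inf F\le\Delta$.

### 2.2 Over-the-Air Computing and Communication Model

Each round offers $p<d$ real dimensions, with $p$ even. Put $q=p/d$. We identify $\mathbb R^p$ with $\mathbb C^{p/2}$, so that attacks on the phase are covered. The server receives
$$y_t=\sum_{i=1}^m c_ix_{i,t}+z_t,\qquad z_t\sim\mathcal N(0,\sigma_0^2I_p),\tag{2}$$
where $c_i\in\mathbb C$ and $\sigma_0>0$. Whatever device $i$ is told, it must obey the power constraint $\mathbb E\|x_{i,t}\|^2\le P_i$.

As in [1], the server has one receive antenna, the gains $c_i$ are fixed during the run, and the devices follow the protocol on a fixed synchronized schedule.

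The effective SNRs $\kappa_i=P_i|c_i|^2$ lie in a public range $[a,b]$ with $a>0$. The bound $b$ is also public in [1], and in the threat model of [1] the announced lower bound can serve as $a$. A loose value of $a$ affects only the setup time.

### 2.3 Differential Privacy and Threat Model

Devices have independent private coins and hear only the server. The server knows all $c_i$ and has unlimited computing power. It chooses every pilot and message, adaptively and separately for each device. Its *view* consists of its coins and all $y_t$.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-DP *against arbitrary servers* if
$$\Pr(\text{view}(D)\in S)\le e^\varepsilon\Pr(\text{view}(D')\in S)+\delta$$
for every channel with all $\kappa_i\in[a,b]$, every server, every event $S$, and all $D,D'$ that differ in one device's dataset.

Since the server controls all CSI, we let it dictate each device's transmit factor $h_i\in\mathbb C$, with $|h_i|\le1$. The *received gain* is
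$$g_i=c_i\sqrt{P_i}\,h_i,\qquad |g_i|^2\le b.$$
The server is *honest* if it follows the protocol and makes all $g_i$ equal to one value $g$ with $\kappa_0:=|g|^2\ge a$. Channel inversion achieves $\kappa_0=\min_i\kappa_i$. Utility is required only for an honest server, since any server can spoil its own model.

### 2.4 Other Useful Notations

Write $\ell_\delta=\log(2/\delta)$ for $\delta\in(0,1)$, and assume $0<\varepsilon\le\ell_\delta$. Fix $\gamma\in(0,1]$ and set
$$H=\lfloor\log_2m\rfloor,\qquad \theta=\frac{\gamma}{16H},\qquad k=2\Big\lceil\frac{3}{\theta^2}\log\frac{8m}{\delta}\Big\rceil,\qquad r=\Big\lceil\frac{48\,k\,b\,\sigma_0^2}{\theta a^2}\Big\rceil.\tag{3}$$

## 3 Our Proposed Methods

### 3.1 Over-the-Air Gain Certification

A server cannot directly show a device that its signal is weak. It can show that the signal is strong, by guessing it in the presence of a partner's signal. The device must then pass this fact to the partner without letting the server forge it. We do this with a *token*, a secret of the partner that the server can read only if the device removes its own interference.

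Arrange the devices in a binary tree in which the parent of $i\ge2$ is $\lfloor i/2\rfloor$. Its depth is $H$.

Each edge has $k$ reserved real dimensions in each *step*. Device $i$ *sends* $X\in\mathbb R^k$ on an edge by transmitting $\sqrt{P_i/(3k)}\,X$ there $r$ times. A step thus takes $r\lceil mk/p\rceil$ rounds. The server's guesses are due before the next step starts, and a missing guess fails.

---

**Algorithm 1: GATE**

Each device fixes the factor $h_i$ given by the server, using $h_i=1$ if it receives no valid factor. It holds a flag, initially true, which becomes permanently false when one of its checks fails. All random vectors below are fresh and distributed as $\mathcal N(0,I_k)$.

**Step 1. Balance test.** On every edge $\{i,j\}$, devices $i$ and $j$ draw $X_i$ and $X_j$ and simultaneously send $h_iX_i$ and $h_jX_j$. The server returns a guess $\hat X_i$ to $i$, which checks
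$$\|\hat X_i-X_i\|^2\le e^{2\theta}k/2.\tag{4}$$
Device $j$ does the same.

**Step 2. Upward pass.** For depths $H,\dots,1$ in turn, each device at that depth passes a token to its parent.

**Step 3. Downward pass.** For depths $1,\dots,H$ in turn, each device at that depth receives a token from its parent.

A **token from $j$ to $i$** takes two steps and does not use $h_i$ or $h_j$.

- *Lock.* Device $i$ sends a random $U$ while $j$ sends a random $V$.
- *Release.* Device $j$ sends $V$ again if its flag is true, and is silent otherwise.

The server then returns a guess $\hat U$ to $i$, which checks
$$\|\hat U-U\|^2\le ak/(4b).\tag{5}$$

**Output:** a device is *active* if its flag is still true.

---

### 3.2 OTA-FL Algorithm

Training uses the aggregation rule of [1], with one change: an inactive device withholds its message but still sends its noise.

---

**Algorithm 2: Gated OTA-FL**

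**Input:** a number of training rounds $T$ and a budget $B$.

**Phase 1. Initialization.** Run GATE. Let $\phi_i=1$ if device $i$ is active and $\phi_i=0$ otherwise. Set
$$\chi_b=\frac{p\sigma_0^2}{mb},\qquad\sigma^2=\frac{12B\ell_\delta}{m\varepsilon^2(e^{-\gamma}+\chi_b)},\qquad A=1+p\sigma^2.\tag{6}$$

**Phase 2. Model training.** In round $t$, device $i$ computes a message $s_{i,t}\in\mathbb R^p$, draws $n_{i,t}\sim\mathcal N(0,I_p)$, and transmits
$$x_{i,t}=h_i\sqrt{P_i/A}\,(\phi_is_{i,t}+\sigma n_{i,t}).$$
An honest server forms $\hat s_t=\sqrt A\,y_t/(mg)$ and updates the model.

---

The message may be any deterministic function of $D_i$ and of what device $i$ has received. We require only that, for every dataset and every sequence of received messages,
$$\|s_{i,t}\|\le1\quad\text{for all }t,\qquad\sum_{t=1}^T\|s_{i,t}\|^2\le B.\tag{7}$$

The default is the sparsified gradient of [1]. The server announces $w_{t-1}$ and a uniformly random set $C_t$ of $p$ coordinates. Device $i$ uses
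$$s_{i,t}=[\nabla\mathcal L_i(w_{t-1})]_{C_t}/(\sqrt q\,L).$$
By (1), condition (7) holds with $B=T$, however the server chooses the point and the set. The update is $w_t=w_{t-1}-\eta_tG_t$, where $G_t$ equals $\sqrt q\,L\hat s_t+[\nabla\psi(w_{t-1})]_{C_t}$ on $C_t$ and is zero elsewhere.

## 4 Main Results

### 4.1 Power Compatibility

**Theorem 1** (Power and setup time)**.** Algorithm 2 meets every device's power constraint against every server. GATE takes
$$T_0=(4H+1)\,r\,\lceil mk/p\rceil$$
rounds. For fixed $\gamma$, this is $\lceil m/p\rceil\lceil b\sigma_0^2/a^2\rceil\operatorname{polylog}(m/\delta)$, independently of $d$ and $T$.

*Proof of Theorem 1.* In a round of GATE, a device transmits parts of at most three vectors, each of expected energy at most $P_i/3$. In training, $\mathbb E\|x_{i,t}\|^2\le(P_i/A)(1+p\sigma^2)=P_i$. GATE has one balance step and two steps for each of its $2H$ levels of tokens. □

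### 4.2 Privacy Guarantees

Both checks rest on the following fact.

**Lemma 1.** Let $\theta$ and $k$ be as in (3).

1) Let $X,X'\sim\mathcal N(0,I_k)$ be independent and let $u,u'\in\mathbb C$. Put $v=|u'|^2/(|u|^2+|u'|^2)$, with $v=1$ if $u=0$. If $\hat X$ is a function of $uX+u'X'$ and of randomness independent of $(X,X')$, then
$$\Pr\big(\|\hat X-X\|^2\le e^{-\theta}vk\big)\le\frac{\delta}{8m}.$$

2) If $Z\sim\mathcal N(0,vI_k)$ for some $v>0$, then $\Pr(\|Z\|^2>e^\theta vk)\le\delta/(8m)$.

*Proof of Lemma 1.* Let $Q$ be chi-square with $k$ degrees of freedom. The Chernoff bound $\exp(-\frac k2(x-1-\log x))$ applies to $\Pr(Q\le xk)$ for $x<1$ and to $\Pr(Q\ge xk)$ for $x>1$. At $x=e^{\pm\theta}$ we have $x-1-\log x\ge\theta^2/3$. Both tails are therefore at most $e^{-k\theta^2/6}\le\delta/(8m)$. This proves part 2.

For part 1, given $uX+u'X'$, the vector $X$ is Gaussian with covariance $vI_k$. Among balls of a fixed radius, the one centered at the mean has the largest Gaussian measure [14]. The lower-tail bound now applies. □

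**Theorem 2** (Certification)**.**

1) For every server, with probability at least $1-\delta/2$, either no device is active or
$$0<\max_i|g_i|^2\le e^\gamma\min_i|g_i|^2.\tag{8}$$

2) For an honest server, all devices are active with probability at least $1-\delta/2$.

*Proof of Theorem 2.* There are fewer than $4m$ checks.

*Part 1.* We define two kinds of error and bound each by $\delta/(8m)$.

A *balance error* occurs when $i$ passes (4) on an edge $\{i,j\}$ with $|g_j|^2\ge e^{8\theta}|g_i|^2$. Condition on everything before the balance test, which fixes the gains. Until the guess is due, the view depends on $(X_i,X_j)$ only through $g_iX_i+g_jX_j$. The value $v$ of Lemma 1 satisfies
$$v\ge\frac1{1+e^{-8\theta}}=\frac{e^{4\theta}}{2\cosh4\theta}\ge\frac{e^{3\theta}}2,$$
because $\cosh4\theta\le e^{8\theta^2}\le e^\theta$. The threshold in (4) is thus at most $e^{-\theta}vk$, and Lemma 1 applies.

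A *token error* occurs when $i$ passes (5) although the flag of the sender $j$ is false. Condition on everything before the lock, which fixes that flag. Device $j$ is silent at the release. Until the guess is due, the view therefore depends on $(U,V)$ only through $c_i\sqrt{P_i}\,U+c_j\sqrt{P_j}\,V$. Here
$$v=\frac{\kappa_j}{\kappa_i+\kappa_j}\ge\frac a{2b}.$$
The threshold in (5) is at most $vk/2\le e^{-\theta}vk$, and Lemma 1 applies again.

With probability at least $1-\delta/2$, no error occurs. Suppose that this happens and that some device is active. Following the downward tokens back to the root shows that the root's flag was true after the upward pass. By induction from the root to the leaves, every other device had a true flag when it passed its token upward. Hence every balance check succeeded.

It follows that $|g_j|^2<e^{8\theta}|g_i|^2$ for both orientations of every edge. In particular, no gain is zero. Any two devices are joined by at most $2H$ edges, and $16H\theta=\gamma$. This gives (8).

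*Part 2.* The honest server averages the $r$ repetitions. Put $N=3k\sigma_0^2/(ra)$. By (3), $N\le\theta a/(16b)$.

In the balance test, the server obtains $X_i+X_j+Z$, where $Z$ is Gaussian with variance at most $N$ per coordinate. It returns half of this vector to both devices. The error variance is at most $\frac12+\frac N4\le e^\theta/2$.

For a released token, the server subtracts the release from the lock and rescales. It recovers $U$ with error variance at most $2N\le a/(8b)\le e^{-\theta}a/(4b)$.

By part 2 of Lemma 1, each check fails with probability at most $\delta/(8m)$, given that no check in an earlier step has failed. A union bound completes the proof. □

**Theorem 3** (Privacy against arbitrary servers)**.** With any messages satisfying (7), Algorithm 2 is $(\varepsilon,\delta)$-DP against arbitrary servers.

*Proof of Theorem 3.* Let $D$ and $D'$ differ at device $i$. GATE does not use the data, so its whole execution has the same law in both cases. Condition on that execution and on the server's coins. By Theorem 2, it suffices to prove $(\varepsilon,\delta/2)$-DP when $i$ is inactive or (8) holds.

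If $i$ is inactive, the view does not depend on $D_i$. Suppose instead that $i$ is active and (8) holds. Given the past view, all messages of round $t$ are determined. The vector $\sqrt A\,y_t/g_i$ is then Gaussian with covariance $\Sigma_i^2I_p$, where
$$\Sigma_i^2=\sigma^2\sum_{j=1}^m\frac{|g_j|^2}{|g_i|^2}+\frac{\sigma_0^2A}{|g_i|^2}\ \ge\ m\sigma^2(e^{-\gamma}+\chi_b)=\frac{12B\ell_\delta}{\varepsilon^2}.\tag{9}$$
The sum includes inactive devices, because they still send noise.

The conditional means under $D$ and $D'$ differ by $s_{i,t}-s'_{i,t}$. Put $\omega_t=\|s_{i,t}-s'_{i,t}\|^2/\Sigma_i^2$. By (7) and (9), every history satisfies
$$\sum_t\omega_t\le\frac{4B}{\Sigma_i^2}\le\frac{\varepsilon^2}{3\ell_\delta}.$$

We finish with the usual moment bound for Gaussian mechanisms [15]. Under $D$, the log-likelihood ratio of round $t$ is conditionally $\mathcal N(\omega_t/2,\omega_t)$. Let $\Lambda$ be the sum of these ratios. For $\lambda>0$, iterated conditioning gives
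$$\mathbb E\exp\Big(\lambda\Lambda-\frac{\lambda(\lambda+1)}2\sum_t\omega_t\Big)=1.$$
Take $\lambda=2\ell_\delta/\varepsilon$, so that $\lambda+1\le3\ell_\delta/\varepsilon$. Then $\mathbb Ee^{\lambda\Lambda}\le e^{\ell_\delta}$, and
$$\Pr(\Lambda>\varepsilon)\le e^{\ell_\delta-\lambda\varepsilon}=\delta/2.$$
This implies $(\varepsilon,\delta/2)$-DP. □

**Remark 1** (Comparison with existing designs)**.** Consider the same aggregation rule without GATE, as in [1]. If all $\kappa_j=a$, channel inversion gives $|h_j|=1$, and the noise variance in the sum is $\Sigma^2=m\sigma^2+\sigma_0^2A/a$.

Now let $\kappa_i=b$, and let the server understate the CSI of device $i$ alone, by the factor $\sqrt{a/b}$. Every device receives the same calibration information as before. By the identity in (9), the variance protecting $i$ is
$$\sigma^2\Big(1+\frac{(m-1)a}b\Big)+\frac{\sigma_0^2A}b\le\Big(\frac1m+\frac ab\Big)\Sigma^2\le\frac{2\Sigma^2}M.$$
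To keep this variance at any required level, the honest run must carry at least $M/2$ times that level. This holds for all $\sigma$ and $\sigma_0$, so neither retuning nor repetition avoids the loss.

### 4.3 Utility Analysis

Throughout this subsection the server is honest. Expectations are conditional on all devices being active. This event has probability at least $1-\delta/2$ and is independent of the data and the training randomness.

#### 4.3.1 Accuracy of the Aggregate

Define
$$\chi=\frac{p\sigma_0^2}{m\kappa_0},\qquad\Gamma=\frac{1+\chi}{e^{-\gamma}+\chi_b},\qquad\nu=\frac{\sqrt{\Gamma d\,\ell_\delta}}{m\varepsilon},\qquad B_0=\frac{\sigma_0^2\varepsilon^2}{\kappa_0\ell_\delta}.$$

**Lemma 2.** If $B\ge B_0$, then $\hat s_t=\frac1m\sum_is_{i,t}+\zeta_t$. The $\zeta_t$ are independent centered isotropic Gaussians with variance at most $13B\nu^2/d$ per coordinate.

*Proof of Lemma 2.* By (2) and (6), $m^2$ times the variance equals
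$$m\sigma^2+\frac{\sigma_0^2A}{\kappa_0}=m\sigma^2(1+\chi)+\frac{\sigma_0^2}{\kappa_0}=\frac{(12\Gamma B+B_0)\ell_\delta}{\varepsilon^2}.$$
Since $\kappa_0\le b$, we have $\Gamma\ge1$, and the claim follows. □

**Remark 2** (The factor $\Gamma$)**.** With trusted CSI, the same calculation has $\gamma=0$. Distrusting the server therefore increases $\Gamma$ by a factor of at most $e^\gamma$.

The utility proofs of [1] evaluate the channel noise at $\kappa_0=b$, where $\Gamma\le e^\gamma$. In general $\Gamma\le e^\gamma(1+\chi)$, whatever $b$ is. If $\chi>1$, repeating each training transmission $\lceil\chi\rceil$ times, with the same artificial noise, is equivalent to dividing $\sigma_0^2$ by $\lceil\chi\rceil$. Using this value in (6) gives $\Gamma\le2e^\gamma$ on every channel.

#### 4.3.2 Utility Bounds

For the default messages and $T\ge B_0$, Lemma 2 gives, conditionally on $w_{t-1}$,
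$$\mathbb EG_t=q\nabla F(w_{t-1}),\qquad\mathbb E\|G_t\|^2\le q\|\nabla F(w_{t-1})\|^2+13q^2TL^2\nu^2.$$
Put $u_t=q\eta_t$ and $W=7\beta TL^2\nu^2$. If $u_t\le q/\beta$, smoothness yields
$$\mathbb EF(w_t)\le\mathbb EF(w_{t-1})-\frac{u_t}2\,\mathbb E\|\nabla F(w_{t-1})\|^2+Wu_t^2.\tag{10}$$

**CASE 1: Functions with the PL condition**

**Theorem 4.** Suppose that $\|\nabla F\|^2\ge2\mu(F-\inf F)$, with $0<\mu\le\beta$. Let $T$ be even and satisfy
$$T\ge\max\Big\{B_0,\ \frac{2d\beta}{p\mu}\log\Big(e+\frac{\mu^2\Delta}{\beta L^2\nu^2}\Big)\Big\}.$$
With the step sizes given in the proof,
$$\mathbb EF(w_T)-\inf F\le\frac{56\,\beta L^2\nu^2}{\mu^2}.$$

*Proof of Theorem 4.* We use constant and then decreasing steps, as in [16]. Put $t_0=2\beta/(q\mu)\ge2$ and $e_t=\mathbb EF(w_t)-\inf F$. By (10),
$$e_t\le(1-\mu u_t)e_{t-1}+Wu_t^2.$$
For $t\le T/2$, take $u_t=2/(\mu t_0)=q/\beta$. Then
$$e_{T/2}\le e^{-T/t_0}\Delta+\frac{2W}{\mu^2t_0}\le\frac{4W}{\mu^2t_0}.$$
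The last step uses $T\ge t_0$ and $e^{-T/t_0}\Delta\le\beta L^2\nu^2/\mu^2$.

For $t=T/2+j$, take $u_t=2/(\mu s)$ with $s=t_0+j$. Since
$$\frac{1-2/s}{s-1}+\frac1{s^2}\le\frac1s,$$
induction gives $e_{T/2+j}\le4W/(\mu^2(t_0+j))$. Hence $e_T\le8W/(\mu^2T)$. □

For fixed $L,\beta,\mu$ and $\Gamma$, this is $O(d\ell_\delta/(m\varepsilon)^2)$. It is within the factor $\ell_\delta$ of the lower bound in [1, Theorem 5], which applies even to a trusted curator.

**CASE 2: General smooth non-convex functions**

**Theorem 5.** Let $T\ge\max\{B_0,\ d\sqrt{\beta\Delta}/(pL\nu)\}$ and $u_t=u:=\sqrt{\Delta/\beta}/(TL\nu)$. If $\hat w$ is uniform on $w_0,\dots,w_{T-1}$, then
$$\mathbb E\|\nabla F(\hat w)\|^2\le16L\sqrt{\beta\Delta}\;\nu.$$

*Proof of Theorem 5.* The condition on $T$ gives $u\le q/\beta$. Summing (10) bounds the left side by $2\Delta/(uT)+2Wu$, which equals $16L\sqrt{\beta\Delta}\,\nu$. □

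**CASE 3: Smooth local losses**

Theorem 3 allows any messages satisfying (7), so it also covers the variance reduction behind the rate of [10], [11]. We use the recursive momentum of [17] with normalized steps.

Let $\psi=0$ and let each $\nabla\mathcal L_i$ be $\beta$-Lipschitz. Put
$$\Delta'=\Delta+2L^2/\beta,\qquad\alpha=(\beta L\Delta'\nu^2)^{1/3}.$$
We may assume $\alpha\le L$, since $\|\nabla F\|\le L$ everywhere. Choose an integer $J\ge\max\{B_0,\beta\Delta'/\alpha^2\}$, and set $\eta=\Delta'/(\alpha J)$ and $\lambda=\beta\eta/L\le1$.

In iteration $j$, device $i$ projects the vector
$$\frac{\nabla\mathcal L_i(w_j)-(1-\lambda)\nabla\mathcal L_i(w_{j-1})}{2\beta\eta}$$
onto the unit ball and sends it in $\lceil d/p\rceil$ pieces. Thus (7) holds with $B=J$. Let $\hat V_j\in\mathbb R^d$ be the server's estimate of the average. Starting from $w_1=w_0$ and $G_0=0$, it sets
$$G_j=(1-\lambda)G_{j-1}+2\beta\eta\hat V_j,\qquad w_{j+1}=w_j-\eta G_j/\|G_j\|.$$

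**Theorem 6.** If $\hat w$ is uniform on $w_1,\dots,w_J$, then
$$\mathbb E\|\nabla F(\hat w)\|\le17(\beta L\Delta')^{1/3}\nu^{2/3}.$$

*Proof of Theorem 6.* The numerator of each device's vector has norm at most $\beta\eta+\lambda L=2\beta\eta$, so the projection does nothing. The error $E_j=G_j-\nabla F(w_j)$ therefore satisfies
$$E_j=(1-\lambda)E_{j-1}+2\beta\eta\,\xi_j,\qquad\|E_0\|\le L.$$
By Lemma 2, the $\xi_j$ are independent and centered, with $\mathbb E\|\xi_j\|^2\le13J\nu^2$. Hence
$$\mathbb E\|E_j\|\le(1-\lambda)^jL+2\beta\eta\nu\sqrt{13J/\lambda}=(1-\lambda)^jL+2\sqrt{13}\,\alpha.$$
Smoothness gives
$$F(w_{j+1})\le F(w_j)-\eta\|\nabla F(w_j)\|+2\eta\|E_j\|+\beta\eta^2/2.$$
Summing over $j$, we obtain
$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\Delta}{\eta J}+\frac{2L}{\lambda J}+4\sqrt{13}\,\alpha+\frac{\beta\eta}2.$$
The first two terms add up to $\Delta'/(\eta J)=\alpha$, and $\beta\eta\le\alpha$. The total is at most $17\alpha$. □

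### 4.4 Lower Bounds on the Setup Cost

Fix a channel $c^0$ with all $\kappa_i=a$. We first explain the factor $m/p$ in Theorem 1.

A *certification procedure* is a data-independent protocol, with all $h_i=1$, after which each device accepts or rejects. We require two properties.

- On $c^0$ with the prescribed server, each device accepts with probability at least $1-\delta$.
- On any channel with $\max_i\kappa_i>e^\gamma\min_i\kappa_i$ and with any server, each device accepts with probability at most $\delta$.

**Theorem 7.** Let $\delta\le1/10$ and $b>e^\gamma a$. Every certification procedure with $T_0$ rounds satisfies
$$T_0\ge\frac mp\cdot\frac{\log(1/\delta)}{\log\big(1+m^2a/(p\sigma_0^2)\big)}.$$

*Proof of Theorem 7.* In the prescribed run on $c^0$, let $Y$ be the server's view and $\Omega_i$ the coins of device $i$. The decision of $i$ is a function of $(\Omega_i,Y)$.

On an unbalanced channel, a server can simulate this run privately and replay its pilots and messages. Device $i$ then decides under the product of the laws of $\Omega_i$ and $Y$. By data processing,
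$$I(\Omega_i;Y)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac12\log\frac1\delta.$$

The coins are independent, so $\sum_iI(\Omega_i;Y)\le I(\Omega_1,\dots,\Omega_m;Y)$. The received signal has expected energy at most $m^2a$ per round. The chain rule and the Gaussian entropy bound give
$$I(\Omega_1,\dots,\Omega_m;Y)\le\frac{pT_0}2\log\Big(1+\frac{m^2a}{p\sigma_0^2}\Big).$$
Combining these inequalities proves the claim. □

The factor $b\sigma_0^2/a^2$ concerns all protocols, whether or not they certify anything. Let $\mathcal R_i$ be the interactive mechanism that runs device $i$ alone and outputs $c_i^0x_{i,t}+\mathcal N(0,(\sigma_0^2/m)I_p)$ in each round. A run on $c^0$ is obtained by adding the outputs of $\mathcal R_1,\dots,\mathcal R_m$.

**Theorem 8.** Let $b\ge ma$, and let a $T$-round protocol be $(\varepsilon,\delta)$-DP against arbitrary servers. Then each $\mathcal R_i$ is, on its own, $(\varepsilon,\delta+e^\varepsilon\tau)$-DP against every adaptive observer, where
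$$\tau=\sqrt{\frac{m^3a^2T}{b\,\sigma_0^2}}.$$

*Proof of Theorem 8.* Fix an observer of $\mathcal R_i$. Take the channel with $c_i=\sqrt{b/a}\,c_i^0$ and $c_j=c_j^0$ for $j\ne i$. The server gives fixed messages to all $j\ne i$ and lets the observer address device $i$.

The server multiplies $y_t$ by $\sqrt{a/b}$. The noise variance becomes $\sigma_0^2a/b\le\sigma_0^2/m$, and the server adds noise to raise it to $\sigma_0^2/m$. It hands the result to the observer. This is the output of $\mathcal R_i$ shifted by
$$I_t=\sqrt{a/b}\,\sum_{j\ne i}c_j^0x_{j,t}.$$
The shifts are generated independently of device $i$, the observer and the channel noise. The power constraints give $\mathbb E\|I_t\|^2\le m^2a^2/b$.

By the chain rule and convexity, the KL divergence between the shifted and unshifted interactions is at most
$$\frac m{2\sigma_0^2}\sum_t\mathbb E\|I_t\|^2\le\frac{\tau^2}2.$$
By Pinsker's inequality, their total variation distance is at most $\tau/2$, for every dataset. The shifted interaction is $(\varepsilon,\delta)$-DP. The unshifted one is therefore DP with additive parameter $\delta+(1+e^\varepsilon)\tau/2\le\delta+e^\varepsilon\tau$. □

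**Remark 3.** If $b\ge ma$ and $T\le\delta^2b\sigma_0^2/(m^3a^2)$, then every device is already $(\varepsilon,(1+e^\varepsilon)\delta)$-private without help from the others. The run on $c^0$ is a locally private protocol and gains nothing from superposition. Letting $b\to\infty$ shows that some bound on the range of the gains is unavoidable. Theorems 7 and 8 concern the two factors separately. They do not show that the product in Theorem 1 is optimal.

## 5 Conclusions

We have shown that the privacy amplification of OTA-FL can be certified over the air. The guarantees of [1] then hold against a server that forges all CSI and messages, without keys or computational assumptions.

Our results are theoretical, and the logarithmic factors in the setup time are not optimized. Like [1], we assume honest synchronized devices, fixed uplink gains and a single receive antenna. Certification with several antennas, or with gains that the server can alter during training, remains open.

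## References

[1] Y. Tao, S. Chen, C. Zhang, D. Wang, D. Yu, X. Cheng, and F. Dressler, "Private over-the-air federated learning at band-limited edge," *IEEE Transactions on Mobile Computing*, 2024.

[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," in *ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE Journal on Selected Areas in Communications*, vol. 39, no. 1, pp. 170–185, 2021.

[4] A. Sonee, S. Rini, and Y.-C. Huang, "Wireless federated learning with limited communication and differential privacy," in *GLOBECOM*, 2021.

[5] H. Liu, J. Yan, and Y.-J. A. Zhang, "Differentially private over-the-air federated learning over MIMO fading channels," arXiv:2306.10982, 2023.

[6] H. Liang, H. Wen, K. Wu, K. B. Letaief, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

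[7] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," in *ICASSP*, 2021.

[8] J. Liao, Z. Chen, and E. G. Larsson, "Over-the-air federated learning with privacy protection via correlated additive perturbations," in *Allerton*, 2022.

[9] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *CCS*, 2017.

[10] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *ICML*, 2023.

[11] H. Tran and A. Cutkosky, "Momentum aggregation for private non-convex ERM," in *NeurIPS*, 2022.

[12] X. He and A. Yener, "Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay," *IEEE Transactions on Information Theory*, vol. 59, no. 1, 2013.

[13] L. Lamport, "Constructing digital signatures from a one way function," SRI International, Technical Report CSL-98, 1979.

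[14] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, vol. 6, pp. 170–176, 1955.

[15] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[16] S. U. Stich, "Unified optimal analysis of the (stochastic) gradient method," arXiv:1907.04232, 2019.

[17] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.
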